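# Partition-based disclosure risk assessment with many identifying variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** Without assumptions on the population, the number $\tau_1$ of sample uniques that are population uniques cannot be estimated once the ratio $N/n$ of population size to sample size exceeds $\log n$. The Pitman–Yor estimator goes further by postulating a power law. We show that cross-classification can take the place of this postulate. We work under Poisson sampling, and assume that $d$ of the identifying variables are independent given the others and a latent class. We require conditional probabilities bounded away from zero, non-lattice log-odds and at most $e^{\sqrt d}$ separated classes. The other variables are arbitrary. These conditions hold for generic latent class models and bounded-degree log-linear models with bounded parameters. As $d,n\to\infty$, we prove that: i) the empirical Bayes Pitman–Yor estimator is consistent in ratio on the sharp range $\log(N/n)=o(\sqrt d)$, provided that $\log\log n=o(d)$, the share of uniques among occupied cells stays away from 0 and 1, and $\log n$ avoids a set of small density; ii) a new linear estimator, which uses only the frequency counts, estimates $\tau_1/n$ uniformly well for $\log(N/n)\le c\min(d,\log n)$, and so reaches polynomially small sampling fractions when $d\asymp\log n$; iii) no estimator does so for $N/n\ge e^{Cd}(\log n)^4$, even with access to the values of the variables.

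**MSC2020 subject classifications:** Primary 62G05, 62H17; secondary 62F15, 62C20.

**Keywords and phrases:** Contingency tables, disclosure risk assessment, empirical Bayes, latent class models, log-linear models, Pitman–Yor process prior.

## 1. Introduction

An agency that plans to publish $n$ records from a population of size $N$ has to judge how many of them could be traced to a person. The usual starting point is the table that cross-classifies the identifying variables. The usual summary is the number $\tau_1$ of cells that contain one sampled unit and nobody else in the population (Bethlehem et al. [4]). The sample shows which records are unique among $n$ units, whereas $\tau_1$ concerns uniqueness among $N$. Estimating it is thus an extrapolation, which gets harder as the sampling fraction $n/N$ decreases.

The extrapolation can be made in two ways: i) by fitting a log-linear or latent class model to the identifying variables (Skinner and Shlomo [19], Manrique-Vallier and Reiter [15]); ii) by keeping only the partition of the sample into cells (Samuels [18], Hoshino [12]). For arbitrary cell probabilities, Camerlenghi et al. [6] proved that $\tau_1/n$ can be estimated consistently if $N/n=o(\log n)$, and cannot if $N/n>\log n$. The unseen species problem has the same barrier (Orlitsky et al. [16]), and there it has been crossed by assuming a regularly varying tail (Favaro and Naulet [8], Eriksson [7]). For disclosure risk, Favaro, Panero and Rigon [9] derived the posterior distribution of $\tau_1$ under a Pitman–Yor process prior. Their estimator was accurate on census data, whose frequency counts followed a power law closely. Rocher et al. [17] report good Pitman–Yor fits on many other datasets.

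These findings raise two questions. First, a finite table has no regularly varying tail, so why should a power law describe it, and how far can that law be extrapolated? Second, must one model the associations among the variables in order to reach small sampling fractions, or does the partition already carry the necessary information?

We answer both questions for tables in which a large number $d$ of variables are conditionally independent, under the non-degeneracy conditions of Section 2.1. The statistician need not know which variables these are. The key fact is that, once the overlap between latent classes is removed, the local power-law exponent of such a table can decrease only at rate $O(1/d)$ as a function of $\log n$. Being bounded, it must then be nearly constant around most sample sizes. At those sample sizes, if the exponent stays away from 0 and 1 and $\log\log n=o(d)$, the estimator of [9] is consistent for $\log(N/n)=o(\sqrt d)$. This range is sharp. We then introduce a partition-based estimator of $\tau_1/n$ that is consistent for $\log(N/n)\le c\min(d,\log n)$. For $\log\log n\le d\le\log n$, no estimator improves on this range uniformly over our class, except for the value of $c$.

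The closest earlier results concern power-law frequency counts in occupancy schemes. They are due to Khmaladze [13] and Kvizhinadze and Wu [14] for questionnaires with independent answers, and to Bertoin [3] for random multiplicative cascades. Aitchison et al. [1] relate Zipf's law to latent variables. The idea that many factors produce a power law through large deviations comes from [3, 13]. What we add is the treatment of dependent variables and arbitrary strata, and the estimation of $\tau_1$ at vanishing sampling fractions.

Section 2 defines the class of tables and states the three theorems. Section 3 applies them to independence, log-linear and latent class models, and Section 4 discusses their limits. All proofs are in the Appendices.

## 2. Inference for $\tau_1$ in cross-classified populations

We use the Poisson abundance model, as in [6]. Let $p$ be a probability mass function on a countable set of cells, and let $1\le n<N$. Cell $x$ has sample frequency $N_{x,n}$ and population frequency $N_{x,N}$. The variables $N_{x,n}$ and $N_{x,N}-N_{x,n}$ are all independent and Poisson, with means $np(x)$ and $(N-n)p(x)$. Then

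$$\tau_1=\sum_x I(N_{x,n}=1)I(N_{x,N}=1).$$

Let $n'$ and $N'$ be the realized sizes of the sample and the population. Let $K_n$ be the number of cells occupied by the sample, and $M_{r,n}$ the number with sample frequency $r$. We write $(a)_{(r)}$ for the rising factorial, and set

$$L=\log(N/n),\qquad \alpha_n=\mathbb E(M_{1,n})/\mathbb E(K_n).$$

### 2.1. A nonparametric class of tables

Write a cell as $x=(w,y_1,\dots,y_d)$, where $y_j\in\{1,\dots,r_j\}$ with $r_j\ge2$. The stratum $w$ ranges over a countable set and collects all other identifying variables. We consider

$$p(w,y)=\sum_{h=1}^H\pi(w,h)\prod_{j=1}^d q_j(y_j\mid w,h),\tag{1}$$

where $h$ is an unobserved class, $\pi$ is an arbitrary probability mass function, and the $q_j$ are conditional probabilities. Let $v_j(w,h)=\log\{q_j(1\mid w,h)/q_j(2\mid w,h)\}$. For fixed $b,\kappa>0$, the class $\mathcal P_d$ consists of the distributions (1) such that, for all $w$ and $h$:

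- **(A1)** $q_j(y_j\mid w,h)\ge e^{-b}$ for all $j$ and $y_j$;
- **(A2)** $\sum_{j=1}^d\{1-\cos(\xi v_j(w,h))\}\ge\kappa d\min(1,\xi^2)$ for all $|\xi|\le d$;
- **(A3)** $H\le e^{\sqrt d}$, and $\sum_{j=1}^d\{s\,v_j(w,h)-s'v_j(w,h')\}^2\ge\kappa d(s^2+s'^2)$ for all $h'\neq h$ and $s,s'\ge0$.

Each $p\in\mathcal P_d$ is understood to come with one such representation. Variables with rare levels, which would violate (A1), may be moved into $w$. Condition (A2) prevents the log-odds from concentrating on a lattice. For instance, it excludes uniform $y_j$'s, which would merely rescale an arbitrary table. Condition (A3) says that different classes have non-proportional log-odds, and it is void for $H=1$. Proposition 2 below shows that (A2) and (A3) are generic in standard models.

No tail condition is imposed. The distribution of $w$ is unrestricted and may have structural zeros. Subject to (A1)–(A3), the $q_j$ may depend on $w$ in any way.

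### 2.2. The Pitman–Yor estimator

The empirical Bayes estimator of Favaro et al. [9] is

$$\hat\tau_1=M_{1,n}\frac{(\hat\theta+\hat\alpha+n'-1)_{(N'-n')}}{(\hat\theta+n')_{(N'-n')}},\tag{2}$$

where $(\hat\alpha,\hat\theta)$ is any maximizer, over $a\in[0,1)$ and $\theta>-a$, of the likelihood

$$\frac{\prod_{i=1}^{K_n-1}(\theta+ia)}{(\theta+1)_{(n'-1)}}\prod_{x:N_{x,n}\ge1}(1-a)_{(N_{x,n}-1)}.\tag{3}$$

**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$. For large $d$ and every $p\in\mathcal P_d$ there is a set $\mathcal E_p\subset\mathbb R$, meeting each interval of length $d$ in Lebesgue measure at most $\varepsilon d$, with the following property. Let $d\to\infty$, and let $p\in\mathcal P_d$, $n$ and $N$ vary in any way such that*

$$\log n\notin\mathcal E_p,\qquad \varepsilon\le\alpha_n\le1-\varepsilon,\qquad\log\log n=o(d),\qquad L=o(d).\tag{4}$$

*Then, for every fixed $r\ge1$,*

$$\frac{M_{r,n}}{K_n}=\frac{\alpha_n(1-\alpha_n)_{(r-1)}}{r!}+o_P(1),\tag{5}$$

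*and*

$$\hat\alpha=\alpha_n+O_P\Big(\frac1d\Big),\qquad\log\frac{\hat\tau_1}{\tau_1}=O_P\Big(\frac{1+L^2}{d}\Big).\tag{6}$$

*In particular, $\hat\tau_1/\tau_1\to1$ in probability if $L=o(\sqrt d)$.*

The proof is in Appendix A. The right-hand side of (5) is the Karlin–Rouault law, which is also the limit of the frequency counts under a Pitman–Yor process with discount $\alpha_n$. Under (4), the power law that [9] checks empirically is therefore a consequence of the cross-classification. The discount depends on the sample size as well as on the population.

**Remark 1.** The set $\mathcal E_p$ does not depend on $N$. It allows for sample sizes at which one group of strata overtakes another group with a different exponent. For independent variables it can be taken to be empty; see Proposition 1.

### 2.3. Smaller sampling fractions

Suppose that each sampled record is retained independently with probability $2^{-j}$. Given the sample, the expected number of uniques among the retained records is

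$$U_j=\sum_{r\ge1}r\,2^{-j}(1-2^{-j})^{r-1}M_{r,n},\qquad U_0=M_{1,n}.$$

Let $m=\log_2(N/n)$. For an integer $k\ge1$, define

$$\tilde\tau_1=\frac nN\sum_{i=0}^{k-1}\frac{(m)_{(i)}}{i!}\sum_{j=0}^i(-1)^j\binom ij U_j.\tag{7}$$

This is Newton's backward difference formula, applied to the number of uniques as a function of the logarithm of the sample size. Subsampling was used to estimate population uniques by Greenberg and Zayatz [11], and prediction by backward differences is classical for band-limited signals (see Brown [5]). Write $\|Z\|=\{\mathbb E(Z^2)\}^{1/2}$.

**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$. There are constants $c,C>0$, depending only on $(b,\kappa,\varepsilon)$, such that for all $d\ge C$, $p\in\mathcal P_d$, $N>n$ and $1\le k\le c\min(d,\log n)$,*

$$\|\tilde\tau_1-\tau_1\|\le C\Big(\frac Nn\Big)^3\Big(\frac34\Big)^k n.\tag{8}$$

*Suppose in addition that $\alpha_n\ge\varepsilon$, that $L\le cd$, and that one of the following holds: a) $H=1$; b) $n\pi(w,h)\le r_1\cdots r_d$ for all $(w,h)$; c) $\log n\notin\mathcal E_p$. Then*

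$$\|\tilde\tau_1-\tau_1\|\le C\Big(\frac Nn\Big)^4\Big(\frac34\Big)^k\,\mathbb E(\tau_1).\tag{9}$$

The proof is in Appendix B. The normalization in (8) is that of [6], whereas (9) controls the relative error. Let $D=\min(d,\log n)$ and $k=\lfloor cD\rfloor$. For some $c'>0$, both normalized errors are then $O(e^{-c'D})$ whenever $L\le c'D$. If $d\asymp\log n$, this gives a polynomial rate of convergence at polynomially small sampling fractions. The choice of $k$ need not involve unknown constants: for $k=\lceil18L\rceil$, the bound (9) is at most $C(n/N)\mathbb E(\tau_1)$ whenever it applies.

**Remark 2.** For $k=1$, (7) is the naive estimator $M_{1,n}n/N$. If the frequency counts followed the Karlin–Rouault law with exponent $\alpha$ exactly, then $U_j=2^{-j\alpha}M_{1,n}$, and (7) would tend to $M_{1,n}(n/N)^{1-\alpha}$ as $k\to\infty$. This is the large-sample form of the Pitman–Yor estimator [9, Equation (8)]. In general, (7) also follows the drift of the exponent between $n$ and $N$.

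The next theorem limits what can be gained by looking at the values of the variables.

**Theorem 3.** *Let $n\to\infty$, and let $d$ and $N$ vary so that $\mathcal P_d\ne\emptyset$ and $N/n\ge e^{bd}(\log n)^4$. Then*

$$\liminf_{n\to\infty}\ \inf_T\ \sup_p\ \mathbb P(|T-\tau_1|\ge n/20)\ge\frac12,$$

*where $T$ ranges over all functions of the labelled frequencies $(N_{x,n})_x$, and $p$ over the members of $\mathcal P_d$ with $H=1$ and $\alpha_n\ge1/5$.*

The proof is in Appendix C. For $\log\log n\le d\le\log n$, Theorems 2 and 3 show that the largest $N/n$ at which $\tau_1/n$ can be estimated uniformly over $\mathcal P_d$ is $e^{\Theta(d)}$. This order is attained by a linear function of the frequency counts.

## 3. Illustrations

### 3.1. Independent variables

The simplest case of (1) already shows that the range in Theorem 1 cannot be enlarged. Let $\sigma^2$ be the second derivative of $\beta\mapsto\log\sum_xp(x)^\beta$ at $\beta=\alpha_n$.

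**Proposition 1.** *Let $p\in\mathcal P_d$ have a single stratum and $H=1$. Then Theorem 1 holds without the condition $\log n\notin\mathcal E_p$. If the other conditions in (4) hold and $L\to\infty$, then $\sigma^2\asymp d$ and*

$$\log\frac{\hat\tau_1}{\tau_1}=\{1+o_P(1)\}\frac{L^2}{2\sigma^2}.\tag{10}$$

*In that case, the equal-tailed Pitman–Yor credible interval of any fixed level, with parameters $(\hat\alpha,\hat\theta)$, contains $\tau_1$ with probability tending to zero.*

For independent variables, the Pitman–Yor estimator thus overestimates $\tau_1$ by a constant factor when $L\asymp\sqrt d$. Its credible intervals fail earlier, in a range where the point estimate is still consistent.

### 3.2. Log-linear and latent class models

Consider $g$ identifying variables, each with between 2 and $\bar r$ levels, and a graph on $\{1,\dots,g\}$ with maximum degree at most $\Delta$. Let $p=\sum_{h\le H}\pi_hp_h$, where

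$$p_h(x)\propto\exp\Big\{\sum_{j=1}^g u_{j,h}(x_j)+\sum_F u_{F,h}(x_F)\Big\}.$$

Here $F$ runs over the cliques with at least two vertices, and all the $u$-terms are bounded in absolute value by $B$. The case $H=1$ is a log-linear model, and the case $\Delta=0$ is a latent class model.

**Proposition 2.** *Let $d=\lfloor g/(\Delta+1)\rfloor$ and $H\le e^{\sqrt d}$. Fix the weights $\pi_h$ and the interactions $u_{F,h}$. Draw the main effects $u_{j,h}(x_j)$ independently from densities on $[-B,B]$ that are bounded by $B'$. Then $p\in\mathcal P_d$ with probability at least $1-Ce^{-cd}$, where $b,\kappa,c,C$ depend only on $(\bar r,\Delta,B,B')$.*

Both propositions are proved in Appendix D. The bound $B$ is arbitrary, so no weak dependence is required.

These tables satisfy $e^{-Cd}\le p(x)\le e^{-cd}$. Since $\alpha_n$ is a weighted average of the numbers $np(x)/(e^{np(x)}-1)$, the condition $\varepsilon\le\alpha_n\le1-\varepsilon$ forces $\log n\asymp d$. In this regime, for $\log n\notin\mathcal E_p$, the Pitman–Yor estimator is consistent for $N/n=\exp\{o(\sqrt{\log n})\}$, and $\tilde\tau_1$ has relative error $O(n^{-c})$ for $N\le n^{1+c}$. For small $\varepsilon$, these values of $\log n$ fill a set of measure at least $cd$; see Remark 3. The guarantee for $\tilde\tau_1$ needs no exceptional set for a log-linear model, by condition a). By condition b), the same is true of a latent class model in which $n$ does not exceed the number of cells.

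## 4. Discussion

Over the class $\mathcal P_d$, the structure that log-linear and latent class methods exploit is also visible in the partition of the sample. It produces the power law behind the Pitman–Yor estimator, and it allows a partition-based estimator to go far beyond the distribution-free barrier.

The results are asymptotic in $d$, and the constants have not been optimized. They give no numerical guarantee for a table with a few many-level variables, such as the census example in [9], and we have not studied (7) on data. Theorem 3 concerns the whole class, so a correctly specified parametric model may extrapolate further. It remains open to match the constants in the exponents of Theorems 2 and 3, and to cover log-linear models in which every pair of variables interacts.

## Appendix A: Proof of Theorem 1

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(b,\kappa,\varepsilon)$ and may change from line to line, and $d$ is larger than such a constant. Let $\phi(u)=1-\exp(-e^u)$, so that

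$$\tfrac12\min(1,e^u)\le\phi(u)\le\min(1,e^u),\qquad0\le\phi'\le\phi.$$

Define $\Phi(t)=\sum_x\phi(t+\log p(x))$ and $\alpha(t)=\Phi'(t)/\Phi(t)$. For $t=\log n$,

$$\mathbb E(K_n)=\Phi(t),\qquad\mathbb E(M_{1,n})=\Phi'(t),\qquad\mathbb E(\tau_1)=e^{-L}\Phi'(t+L),\tag{11}$$

and $\alpha_n=\alpha(t)$. By (A1), $p(x)\le(1-e^{-b})^d$, and therefore

$$\Phi(t)\ge\tfrac12\sum_xp(x)\min\{1/p(x),n\}\ge\tfrac12\min(e^{cd},n).\tag{12}$$

### A.1. A single product component

We combine exponential tilting (Bahadur and Ranga Rao [2]) with the Mellin transform (Flajolet et al. [10]). The estimates must be uniform in $t$, since different strata may be almost empty or almost saturated at the same sample size.

Fix $(w,h)$ with $\pi(w,h)>0$, and drop it from the notation. Let

$$S(y)=\log\pi+\sum_j\log q_j(y_j),\qquad J(t)=\sum_y\phi(t+S(y)),\qquad\Psi_t(\beta)=\log\sum_ye^{\beta(t+S(y))}.$$

For $\beta\in[0,1]$, let $P_\beta(y)\propto e^{\beta S(y)}$. This is a product distribution whose marginal probabilities are at least $e^{-2b}$. Under $P_\beta$, the variable $Z=t+S(y)$ is a constant plus a sum of $d$ independent terms bounded by $b$. Its mean is $\Psi_t'(\beta)$ and its variance is $\Psi_t''(\beta)$. Let $\chi(\xi)$ be its characteristic function.

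The $j$-th term has variance at least $e^{-4b}v_j^2$. The squared modulus of its characteristic function is at most $1-2e^{-4b}\{1-\cos(\xi v_j)\}$. Letting $\xi\to0$ in (A2) gives $\sum_jv_j^2\ge2\kappa d$. Hence

$$cd\le\Psi_t''(\beta)\le Cd,\qquad|\chi(\xi)|\le e^{-cd\min(1,\xi^2)}\quad(|\xi|\le d).\tag{13}$$

For $z=\beta+\mathrm i\xi$ with $0<\beta<1$, we have $\int\phi(u)e^{-zu}\,du=\Gamma(1-z)/z=:G(z)$. Fourier inversion gives

$$J(t+u)=\frac{e^{\Psi_t(\beta)}}{2\pi}\int_{\mathbb R}G(z)e^{zu}\chi(\xi)\,d\xi.\tag{14}$$

Put $\bar\beta=\min(\beta,1-\beta)$. Since $G(z)=\Gamma(2-z)/\{z(1-z)\}$, Stirling's formula yields

$$|G(z)|\le Ce^{-|\xi|}/(\bar\beta+|\xi|).\tag{15}$$

**Lemma 1.** *Let $t\in\mathbb R$, and let $\beta$ minimize $\Psi_t$ over $[0,1]$. Then*

$$e^{\Psi_t(\beta)}\le C\sqrt d\,J(t),\qquad|(\log J)'(t)-\beta|\le C/\sqrt d,\qquad|(\log J)''(t)|\le C_0/d,$$

*where $C_0\ge1$ depends only on $(b,\kappa)$.*

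*Proof.* We first show that

$$J(t)=e^{\Psi_t(\beta)}E_\beta\{\phi(Z)e^{-\beta Z}\}\ge\frac{c\,e^{\Psi_t(\beta)}}{1+\bar\beta\sqrt d}.\tag{16}$$

If $0<\beta\le1/2$, then $Z$ is centred. For a large enough constant $R$, the Berry–Esseen theorem gives

$$P_\beta(0\le Z\le R/\beta)\ge c\min\{1,R/(\beta\sqrt d)\}-C/\sqrt d\ge c/(1+\beta\sqrt d).$$

On this event $\phi(Z)e^{-\beta Z}\ge e^{-R}/2$. If $\beta=0$, then $Z$ has nonnegative mean, so $P_0(Z\ge0)\ge1/3$. For $\beta>1/2$, argue in the same way with the event $-R/(1-\beta)\le Z\le0$, on which $\phi(Z)\ge e^Z/2$. This proves (16), and hence the first claim.

Let $J_\ell=(\partial_t-\beta)^\ell J$ for $\ell=1,2$, with $\beta$ held fixed. For any $\beta\in(0,1)$, (13)–(15) give

$$|J_\ell(t)|\le Ce^{\Psi_t(\beta)}\Big\{\int_{-1}^1\frac{|\xi|^\ell e^{-cd\xi^2}}{\bar\beta+|\xi|}\,d\xi+e^{-cd}\Big\}\le\frac{Cd^{-\ell/2}e^{\Psi_t(\beta)}}{1+\bar\beta\sqrt d}.$$

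By continuity, the resulting inequality also holds for $\beta\in\{0,1\}$. At the minimizer, (16) turns it into $|J_\ell|\le Cd^{-\ell/2}J$. The remaining claims follow from $(\log J)'-\beta=J_1/J$ and $(\log J)''=J_2/J-(J_1/J)^2$. ∎

### A.2. Sums of components and the exceptional set

Restore the indices, and let $\Phi_+=\sum_{w,h}J_{w,h}$ and $\alpha_+=\Phi_+'/\Phi_+\in(0,1)$. Termwise differentiation is allowed because $|\phi^{(\ell)}(u)|\le Ce^u$ for $\ell\le2$. Under the weights $J_{w,h}/\Phi_+$, the derivative $\alpha_+'$ is the mean of $(\log J_{w,h})''$ plus the variance of $(\log J_{w,h})'$. Lemma 1 therefore gives

$$\alpha_+'(t)\ge-C_0/d\qquad\text{for all }t\in\mathbb R.\tag{17}$$

The function $\Phi_+$ counts a cell once for each class that occupies it. To compare it with $\Phi$, let

$$\Omega(t)=\sum_{w,y}\sum_{h\ne h'}\phi(t+S_{w,h}(y))\,\phi(t+S_{w,h'}(y)).$$

Then

$$\Phi_+\le\min(e^t,H\Phi),\qquad0\le\Phi_+-\Phi\le\Omega,\qquad0\le\Phi_+'-\Phi'\le\Omega.\tag{18}$$

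The second relation is Bonferroni's inequality. For the third, write $\lambda_h=e^{t+S_{w,h}(y)}$. Cell $(w,y)$ contributes $\sum_h\lambda_he^{-\lambda_h}(1-\prod_{h'\ne h}e^{-\lambda_{h'}})$ to $\Phi_+'-\Phi'$, and we apply $\phi'\le\phi$ and a union bound. Since $0\le\phi'\le\phi$, we also have, for $u\ge0$,

$$\Phi_+(t)\le\Phi_+(t+u)\le e^u\Phi_+(t),\qquad\Omega(t)\le\Omega(t+u)\le e^{2u}\Omega(t).\tag{19}$$

Let $\eta=\varepsilon^2/8$, let $A\ge1$ be a constant, and define $\mathcal E_p=\mathcal E'\cup\mathcal E''$, where

$$\mathcal E'=\{t:|\alpha_+(t+u)-\alpha_+(t)|>A|u|/d\ \text{ for some }|u|\le d\},$$

$$\mathcal E''=\{t\notin\mathcal E':\alpha_+(t)<\eta,\ \alpha(t)\ge\varepsilon\}.$$

Let $\mathcal I$ be an interval of length $d$. By (17), the integral of $|\alpha_+'|$ over the concentric interval of length $3d$ is at most $1+6C_0$. The Hardy–Littlewood maximal inequality gives $|\mathcal E'\cap\mathcal I|\le Cd/A$. We fix $A$ so that this is at most $\varepsilon d/2$.

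Next, split $\mathcal I$ into $\lceil A/\eta\rceil$ equal intervals. If one of them, say $\mathcal I'$, meets $\mathcal E''$, then $\alpha_+\le2\eta$ on $\mathcal I'$. Since $\Phi\le\Phi_+\le H\Phi$, it follows that $\int_{\mathcal I'}\alpha\le2\eta|\mathcal I'|+\log H$. Summing over these intervals,

$$\varepsilon|\mathcal E''\cap\mathcal I|\le2\eta d+\lceil A/\eta\rceil\sqrt d\le\varepsilon^2d/2.$$

Thus $|\mathcal E_p\cap\mathcal I|\le\varepsilon d$.

**Lemma 2.** *For all $t$, $\Omega(t)\le e^{t-cd}$. If $t=\log n$, $\alpha(t)\ge\varepsilon$ and one of conditions a), b), c) of Theorem 2 holds, then $\Omega(t)\le e^{-cd}\Phi_+(t)$.*

*Proof.* Choose any numbers $\beta_{w,h}\in[0,1]$. Fix $w$ and $h\ne h'$, and write $\beta,\beta'$ for the corresponding numbers. As $\phi(u)\le e^{\beta u/2}$, the contribution of $(w,h,h')$ to $\Omega(t)$ is at most

$$e^{\{\Psi_t^{w,h}(\beta)+\Psi_t^{w,h'}(\beta')\}/2}\sum_y\{P^{w,h}_\beta(y)P^{w,h'}_{\beta'}(y)\}^{1/2}.$$

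The sum is the product of the Hellinger affinities of the marginals. The $j$-th marginals have probabilities at least $e^{-2b}$, and log-odds $\beta v_j(w,h)$ and $\beta'v_j(w,h')$. Their affinity is therefore at most $1-c\{\beta v_j(w,h)-\beta'v_j(w,h')\}^2$. By (A3) and the Cauchy–Schwarz inequality, there is a constant $c_1>0$ such that

$$\Omega(t)\le H\sum_{w,h}\exp\{\Psi_t^{w,h}(\beta_{w,h})-c_1d\beta_{w,h}^2\}.\tag{20}$$

Taking $\beta_{w,h}=1$ gives $\Omega(t)\le He^{t-c_1d}$, which proves the first claim.

Under a), $\Omega=0$. Under b), $\Psi_t(1)\le\Psi_t(0)$ for each component, so the minimizer $\beta$ of $\Psi_t$ is positive. If $\beta<1$, then (13) gives

$$cd(1-\beta)^2\le\Psi_t(1)-\Psi_t(\beta)\le\Psi_t(0)-\Psi_t(\beta)\le Cd\beta^2.$$

Hence $\beta\ge c$. Using these minimizers in (20) and applying Lemma 1, we get $\Omega(t)\le CH\sqrt d\,e^{-cd}\Phi_+(t)$. This suffices because $H\le e^{\sqrt d}$.

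Under c), $t\notin\mathcal E'$ and $\alpha_+(t)\ge\eta$. Let $u=d\min\{\eta/(2A),c_1\eta\}$, so that $\alpha_+\ge\eta/2$ on $[t-u,t]$. Use the minimizers of $\Psi_{t-u}$ in (20). We have $\Psi_t(\beta)=\Psi_{t-u}(\beta)+\beta u$ and $\beta u-c_1d\beta^2\le u^2/(4c_1d)\le\eta u/4$. Lemma 1 then gives

$$\Omega(t)\le CH\sqrt d\,e^{\eta u/4}\Phi_+(t-u)\le CH\sqrt d\,e^{-\eta u/4}\Phi_+(t).\qquad∎$$

**Remark 3.** In a finite table, $\alpha_+$ has limits 1 and 0 at $-\infty$ and $+\infty$. By (17), it stays in $[1/4,3/4]$ on an interval of length $d/(2C_0)$. The proof of case c) uses only that $t\notin\mathcal E'$ and $\alpha_+(t)\ge\eta$. By (18), $\alpha(t)\in[1/5,4/5]$ at all points of this interval outside $\mathcal E_p$. For $\varepsilon\le1/(5C_0)$, the first two conditions in (4) therefore hold on a set of measure at least $d/(4C_0)$.

### A.3. Proof of Theorem 1

Write $t=\log n$ and $\alpha=\alpha(t)$.

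*The local power law.* By Lemma 2 and (19), there is a constant $\gamma\in(0,1)$ such that $\Omega\le e^{-cd}\Phi_+$ on $[t-\gamma d,t+\gamma d]$. By (18), the functions $\alpha(\cdot)$ and $\alpha_+(\cdot)$ differ by at most $Ce^{-cd}$ there. Since $t\notin\mathcal E'$, after decreasing $\gamma$ we obtain

$$|\alpha(t+u)-\alpha|\le C(1+|u|)/d\le\varepsilon/2\qquad(|u|\le\gamma d).\tag{21}$$

The condition $t\notin\mathcal E_p$ is not used again.

From (21), $\Phi(t)\le e^{(1-\varepsilon/2)\gamma d}\Phi(t-\gamma d)\le ne^{-cd}$. Together with (12), this gives

$$e^{cd}\le\Phi(t)\le ne^{-cd}.\tag{22}$$

Also, $\mathbb E(\tau_1)\ge(\varepsilon/2)e^{-L}\Phi(t)\ge e^{cd}$. Each of $K_n$, $M_{1,n}$, $\tau_1$, $n'$ and $N'$ has variance at most its mean, and so equals its mean times $1+O_P(e^{-cd})$.

The functions $s\mapsto\sum_x(1-e^{-snp(x)})/\Phi(t)$ are analytic and locally uniformly bounded on $\operatorname{Re}s>0$. By (21), they equal $s^\alpha+o(1)$ for each real $s>0$. Apply Vitali's theorem along subsequences on which $\alpha$ converges. The $r$-th derivative at $s=1$ is $(-1)^{r-1}r!\,\mathbb E(M_{r,n})/\Phi(t)$, so

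$$\mathbb E(M_{r,n})/\Phi(t)=\alpha(1-\alpha)_{(r-1)}/r!+o(1).$$

As $\operatorname{Var}(M_{r,n})\le\Phi(t)$, this proves (5).

*The score.* Define

$$T(a)=\sum_x\sum_{r=1}^{N_{x,n}-1}\frac1{r-a}=\sum_{x:N_{x,n}\ge1}\int_0^1\frac{1-(1-s)^{N_{x,n}-1}}{s(1-s)^a}\,ds.$$

Taking expectations,

$$\mathbb E\{T(\alpha)\}=\int_0^1\frac{\Phi(t+\log s)-s\Phi(t)}{s(1-s)^{1+\alpha}}\,ds.$$

The function $(s^{\alpha-1}-1)(1-s)^{-1-\alpha}$ has primitive $(s^\alpha-1)(1-s)^{-\alpha}/\alpha$, so its integral over $(0,1)$ is $1/\alpha$. Therefore

$$\frac{\mathbb E\{T(\alpha)\}}{\Phi(t)}-\frac1\alpha=\int_0^\infty\frac{\Phi(t-u)/\Phi(t)-e^{-\alpha u}}{(1-e^{-u})^{1+\alpha}}\,du.$$

For $u\le\gamma d$, (21) bounds the absolute value of the numerator by $Cu(1+u)e^{-\varepsilon u/2}/d$. As $\alpha\le1-\varepsilon$, this range contributes $O(1/d)$. The remaining range contributes $O(e^{-cd})$, because $\int_{\gamma d}^\infty\Phi(t-u)\,du\le t\,\Phi(t-\gamma d)+1$ and $\log t=o(d)$.

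For a Poisson variable $Y$ with mean $\lambda$, the Poincaré inequality states that $\operatorname{Var}f(Y)\le\lambda\,\mathbb E[\{f(Y+1)-f(Y)\}^2]$. Applied to each cell, it gives

$$\operatorname{Var}T(\alpha)\le C\sum_xnp(x)\,\mathbb E\{(N_{x,n}+1)^{-1}\}=C\Phi(t).$$

We conclude that

$$\alpha T(\alpha)=K_n\{1+O_P(1/d)\}.\tag{23}$$

*The maximum likelihood estimate.* We work on an event of probability tending to one on which

$$e^{cd}(1+\log n')\le K_n\le e^{-cd}n',\qquad K_n-M_{1,n}\ge\varepsilon K_n/2,\qquad T(\alpha)\le CK_n.$$

Since $1<K_n<n'$, the likelihood (3) is at most a data-dependent multiple of $\min\{\theta+a,\,1-a,\,1/(\theta+2)\}$. It therefore attains its maximum. Let $(a,\theta)$ be any maximizer, and put $\Sigma(\theta)=\sum_{i=1}^{n'-1}(\theta+i)^{-1}$. The first-order conditions are

$$\sum_{i=1}^{K_n-1}\frac1{\theta+ia}=\Sigma(\theta),\qquad\sum_{i=1}^{K_n-1}\frac i{\theta+ia}\le T(a),\tag{24}$$

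with equality in the second if $a>0$. Multiplying them by $\theta$ and $a$ and adding,

$$K_n-1=\theta\Sigma(\theta)+aT(a).\tag{25}$$

As $\theta>-a$, we have $\theta\Sigma(\theta)\ge-(1-a)^{-1}-1-\log n'$. Also $T(a)\ge\varepsilon K_n/\{2(1-a)\}$. Inserting these bounds in (25) shows that $1-a\ge c$. It follows that $T(a)\le T(\alpha)/(1-a)\le CK_n$, and that $|\theta\Sigma(\theta)|\le Ce^{-cd}K_n$ if $\theta\le0$.

Suppose now that $\theta>0$. The function $\theta\Sigma(\theta)$ is increasing, and $\Sigma\ge\log\{n'/(K_n+1)\}\ge cd$ on $(0,K_n]$. By (25), $\theta\Sigma(\theta)\le K_n$, so $\theta\le CK_n/d$. The second condition in (24) gives

$$\frac{K_n(K_n-1)}{2(\theta+aK_n)}\le CK_n,$$

whence $a\ge c$. The first condition now gives $cd\le\Sigma(\theta)\le C\log(1+K_n/\theta)$. Hence $\theta\le e^{-cd}K_n$, and $\theta\Sigma(\theta)\le C\theta\log(1+K_n/\theta)\le e^{-cd}K_n$.

In both cases $|\theta|\le K_n$ and $aT(a)=K_n\{1+O(e^{-cd})\}$. Since $T$ is increasing, (23) yields

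$$|a-\alpha|\le|\log(a/\alpha)|\le\Big|\log\frac{aT(a)}{\alpha T(\alpha)}\Big|=O_P(1/d).$$

*The estimator.* By (2), (22) and the bound $|\hat\theta|\le K_n$,

$$\log\frac{\hat\tau_1}{M_{1,n}}=\sum_{i=n'}^{N'-1}\log\Big(1-\frac{1-\hat\alpha}{\hat\theta+i}\Big)=-(1-\hat\alpha)L+O_P(e^{-cd}).$$

By (11),

$$\log\frac{\tau_1}{M_{1,n}}=-L+\log\frac{\alpha(t+L)}{\alpha}+\int_0^L\alpha(t+u)\,du+O_P(e^{-cd}).$$

Subtracting, and using (21) and the bound on $\hat\alpha-\alpha$,

$$\log\frac{\hat\tau_1}{\tau_1}=\int_0^L\{\alpha-\alpha(t+u)\}\,du+O_P\Big(\frac{1+L}d\Big).\tag{26}$$

A last application of (21) proves (6). ∎

## Appendix B: Proof of Theorem 2

The following lemma shows that a linear formula which is accurate on power laws is also accurate on $\Phi_+'$.

**Lemma 3.** *Let $R(z)=\sum_ia_ie^{u_iz}$ be a finite sum with real $a_i$ and $u_i$. Let $R_0$ be the supremum of $|R|$ over the complex numbers within distance $1/5$ of $[0,1]$, and $R_1$ its supremum over $0\le\operatorname{Re}z\le1$. Then, for all $t$,*

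$$\Big|\sum_ia_i\Phi_+'(t+u_i)\Big|\le C(R_0+e^{-cd}R_1)\Phi_+(t).$$

*Proof.* It suffices to treat one component $J$. For $0<\beta<1$, (14) gives

$$\sum_ia_iJ'(t+u_i)-R(\beta)J'(t)=\frac{e^{\Psi_t(\beta)}}{2\pi}\int zG(z)\{R(z)-R(\beta)\}\chi(\xi)\,d\xi.$$

For $|\xi|\le1/5$, the Schwarz lemma gives $|R(z)-R(\beta)|\le10R_0|\xi|$. Elsewhere this difference is at most $2R_1$. By (13) and (15), the left-hand side is bounded in absolute value by

$$Ce^{\Psi_t(\beta)}(R_0d^{-1/2}+e^{-cd}R_1).$$

This bound extends to $\beta\in[0,1]$ by continuity. Take $\beta$ to be the minimizer of $\Psi_t$, and use Lemma 1 and $0\le J'\le J$. ∎

Let $t=\log n$, and write (7) as $\tilde\tau_1=\sum_{j<k}a_jU_j$. The binomial series $\sum_{i\ge0}(m)_{(i)}s^i/i!=(1-s)^{-m}$, at $s=1/2$, gives

$$\sum_j|a_j|\le2^{-m}\sum_{i<k}\frac{(m)_{(i)}}{i!}2^i\le4^{k-1}.$$

The coefficients of the $M_{r,n}$ in $U_j$ lie in $[0,1]$. Thus $\tilde\tau_1-\tau_1$ is a sum over cells of independent terms bounded by $4^kI(N_{x,n}\ge1)$, and its variance is at most $16^k\Phi(t)$.

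By Poisson thinning, $\mathbb E(U_j)=\Phi'(t-j\log2)$. Hence

$$\mathbb E(\tau_1-\tilde\tau_1)=2^{-m}\Phi'(t+L)-\sum_ja_j\Phi'(t-j\log2).$$

By (18) and (19), replacing $\Phi'$ with $\Phi_+'$ changes this expression by at most $(N/n+4^k)\Omega(t)$. After this replacement, Lemma 3 applies with

$$R(z)=2^{-m}\Big\{2^{mz}-\sum_{i<k}\frac{(m)_{(i)}}{i!}(1-2^{-z})^i\Big\}.$$

Here $R_1\le1+4^{k-1}\le4^k$. Within distance $1/5$ of $[0,1]$, we have $|1-2^{-z}|\le1/2+(2^{1/5}-1)<2/3$, and the full series sums to $2^{mz}$. Therefore

$$R_0\le2^{-m}\sum_{i\ge k}\frac{(m)_{(i)}}{i!}\Big(\frac23\Big)^i\le2^{-m}\Big(\frac34\Big)^k\sum_{i\ge0}\frac{(m)_{(i)}}{i!}\Big(\frac89\Big)^i=\Big(\frac92\Big)^m\Big(\frac34\Big)^k.$$

Since $(9/2)^m\le(N/n)^3$, the bias and variance bounds give

$$\|\tilde\tau_1-\tau_1\|\le C\Big(\frac Nn\Big)^3\Big[\Big(\frac34\Big)^k\Phi_+(t)+4^k\big\{e^{-cd}\Phi_+(t)+\Omega(t)+\Phi_+(t)^{1/2}\big\}\Big].\tag{27}$$

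Let $\bar\Phi=n$ for the proof of (8), and $\bar\Phi=\Phi_+(t)$ for the proof of (9). Recall that $D=\min(d,\log n)$. In both cases, (12), (18) and Lemma 2 give

$$\Phi_+(t)\le\bar\Phi,\qquad\Omega(t)\le e^{-cd}\bar\Phi,\qquad\bar\Phi\ge e^{cD}/2.$$

The term in braces in (27) is then at most $Ce^{-cD}\bar\Phi$. If $k$ is at most a small multiple of $D$, then $4^ke^{-cD}\le(3/4)^k$, and so

$$\|\tilde\tau_1-\tau_1\|\le C(N/n)^3(3/4)^k\,\bar\Phi.$$

This proves (8).

Under the conditions for (9), Lemma 2 and (18) give $\alpha_+(t)\ge\Phi'(t)/\Phi_+(t)\ge\varepsilon/2$. If $L$ is at most a small multiple of $d$, then (17)–(19) yield

$$\Phi'(t+L)\ge\alpha_+(t+L)\Phi_+(t+L)-\Omega(t+L)\ge\Big(\frac\varepsilon2-\frac{C_0L}d-e^{2L-cd}\Big)\Phi_+(t)\ge\frac\varepsilon4\Phi_+(t).$$

By (11), $\Phi_+(t)\le C(N/n)\mathbb E(\tau_1)$, and (9) follows. ∎

## Appendix C: Proof of Theorem 3

We use two priors with matching moments, following the method of Wu and Yang [20] and Camerlenghi et al. [6]. Since $\mathcal P_d\neq\emptyset$, there is a product distribution $q(y)$ that satisfies (A1) and (A2). For any nonnegative $\lambda_w$ that sum to $n$, the distribution $p(w,y)=\lambda_wq(y)/n$ belongs to $\mathcal P_d$, with $H=1$. For this family the stratum counts are sufficient, and they are independent Poisson variables with means $\lambda_w$.

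*The priors.* Let $\ell=\lceil\log n\rceil$, $\mathcal I=[1/(4\ell^3),1/\ell]$ and $s_0=n/N$. For large $n$, $s_0<1/(4\ell^3)$. If $Q$ is a polynomial of degree at most $\ell$, Markov's inequality for derivatives gives $\sup_{[0,1/\ell]}|Q'|\le2\ell^3\sup_{[0,1/\ell]}|Q|$. Hence

$$|Q(s_0)|\le\sup_{[0,1/\ell]}|Q|\le2\sup_{\mathcal I}|Q|.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\zeta=\zeta_+-\zeta_-$ on $\mathcal I$, of total variation at most 2, with $\int Q\,d\zeta=Q(s_0)$ for all such $Q$. Taking $Q=1$ shows that $\zeta_+(\mathcal I)=1+\zeta_-(\mathcal I)\le3/2$. The probability measures

$$\nu_0=\zeta_+/\zeta_+(\mathcal I),\qquad\nu_1=(\delta_{s_0}+\zeta_-)/\zeta_+(\mathcal I)$$

have the same moments up to order $\ell$. Let $\mu_i$ be the probability measure that equals $(s_0/s)\nu_i(ds)$ on $s>0$ and has its remaining mass at 0.

Under prior $i\in\{0,1\}$, draw $\lambda_1,\dots,\lambda_V$ independently from $\mu_i$, where $V=\lceil N/2\rceil$, and put $\lambda_0=n-\sum_{w\ge1}\lambda_w$. The sum has mean $Vs_0=n/2+O(1)$ and variance at most $Vs_0/\ell$. Thus $\lambda_0=n/2+o_P(\sqrt n)$. We condition each prior on $n/4\le\lambda_0\le3n/4$, which changes it by $o(1)$ in total variation. On this event, for large $n$,

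$$\alpha_n\ge\mathbb E(M_{1,n})/n\ge e^{-1/\ell}/4\ge1/5.$$

*The samples are indistinguishable.* Because $\lambda_0=n/2+o_P(\sqrt n)$, the count of stratum 0 can be replaced by an independent Poisson variable with mean $n/2$, at a cost $o(1)$ in total variation. Under the unconditioned prior $i$, the other counts are independent. Each takes the value $r\ge1$ with probability $(s_0/r!)\int s^{r-1}e^{-s}\nu_i(ds)$. Expanding $e^{-s}$ and cancelling the matched moments, the total variation distance between their joint laws under the two priors is at most

$$Vs_0\sum_{r\ge1,\ j\ge0:\ r-1+j>\ell}\frac{\ell^{-(r-1+j)}}{r!\,j!}\le Vs_0e^2\ell^{-\ell}\to0.$$

*The targets are separated.* Under prior 0, every cell of positive probability has $Np(x)\ge(N/n)e^{-bd}/(4\ell^3)\to\infty$. Hence $\mathbb E(\tau_1\mid p)=\sum_xnp(x)e^{-Np(x)}=o(n)$.

Under prior 1, $\mu_1(\{s_0\})\ge2/3$. The strata with $\lambda_w=s_0$ therefore have total probability at least $1/3-o_P(1)$, and their cells have $Np(x)\le1$. Hence $\mathbb E(\tau_1\mid p)\ge n\{1/(3e)-o_P(1)\}$.

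In both cases $\operatorname{Var}(\tau_1\mid p)\le n$. With probability tending to one, $\tau_1<0.01n$ under prior 0 and $\tau_1>0.12n$ under prior 1. On these events, $|T-\tau_1|<n/20$ implies that the test $I(T>0.065n)$ identifies the prior. The two error probabilities of any test sum to at least $1-o(1)$, which proves the theorem. ∎

## Appendix D: Proofs of Proposition 1 and Proposition 2

### D.1. Proof of Proposition 1

Here $\Phi=J$, so Lemma 1 gives $|\alpha'|\le C_0/d$ everywhere. Thus (21) holds at every $t$, and the proof of Theorem 1 applies without an exceptional set. By (13), $\sigma^2\asymp d$.

Let $t=\log n$ and $0\le u\le L=o(d)$, and let $\beta$ minimize $\Psi_{t+u}$. By Lemma 1, $\beta=\alpha_n+o(1)$. The minimizer is therefore interior, and $t+u+S$ is centred under $P_\beta$. Its variance is $\sigma^2\{1+o(1)\}$, because $|\Psi'''|\le Cd$. By the central limit theorem, its characteristic function satisfies $\chi(s/\sigma)\to e^{-s^2/2}$.

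Substitute $\xi=s/\sigma$ in (14), applied at $t+u$. By (13) and (15), the range $|\xi|>1$ is exponentially negligible, and dominated convergence applies on the rest. With $J_0=J$, we obtain, for $\ell=0,1,2$,

$$J_\ell(t+u)=\frac{e^{\Psi_{t+u}(\beta)}G(\beta)}{2\pi\sigma^{\ell+1}}\Big\{\int(\mathrm is)^\ell e^{-s^2/2}\,ds+o(1)\Big\}.$$

Thus $\alpha'(t+u)=-\{1+o(1)\}/\sigma^2$. This holds along every sequence $u\in[0,L]$, and hence uniformly. Since $L\to\infty$, (26) gives (10).

By Favaro et al. [9, Equation (23)], the second posterior factorial moment of $\tau_1$ is

$$M_{1,n}(M_{1,n}-1)\prod_{i=n'}^{N'-1}\Big\{1-\frac{2(1-\hat\alpha)}{\hat\theta+i}\Big\}\le\hat\tau_1^2.$$

The posterior variance is therefore at most the posterior mean $\hat\tau_1$. By Chebyshev's inequality, the credible interval lies within $O(\hat\tau_1^{1/2})$ of $\hat\tau_1$. With probability tending to one, $\hat\tau_1\ge e^{cd}$ and, by (10), $\hat\tau_1-\tau_1\ge\hat\tau_1/d$. The interval then misses $\tau_1$. ∎

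### D.2. Proof of Proposition 2

In this proof, constants depend on $(\bar r,\Delta,B,B')$. The graph has an independent set of $d$ vertices. Let $y$ be the corresponding variables, and $w$ the others. Each clique contains at most one of the $y_j$, so $p$ has the form (1). Each variable enters at most $2^\Delta$ terms, so (A1) holds for some $b$. Moreover,

$$v_j(w,h)=V_{j,h}+e_{j,h}(w),\qquad V_{j,h}=u_{j,h}(1)-u_{j,h}(2).$$

The $V_{j,h}$ are independent and bounded, with bounded densities. As $w$ varies, $e_{j,h}(w)$ takes at most $\bar r^\Delta$ values, which are not random. Also $|v_j(w,h)|\le b$.

Let $\rho\in(0,1)$. For fixed $h$ and $\xi>0$, call $j$ bad if

$$\operatorname{dist}(\xi v_j(w,h),2\pi\mathbb Z)\le2\rho\min(1,\xi)\quad\text{for some }w.$$

For each value of $e_{j,h}(w)$, this confines $V_{j,h}$ to at most $C(1+\xi)$ intervals of length $4\rho\min(1,\xi)/\xi$. Hence $j$ is bad with probability at most $C\rho$.

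Similarly, for fixed $h\ne h'$ and a unit vector $(s,s')$, call $j$ bad if $|s\,v_j(w,h)-s'v_j(w,h')|\le2\rho$ for some $w$. Conditioning on the variable with the smaller coefficient shows that this also has probability at most $C\rho$.

Fix $\rho$ so that both probabilities are at most $1/4$. In either case the events are independent across $j$. By Hoeffding's inequality, at least $d/2$ indices are not bad, except with probability at most $e^{-d/8}$.

Let $\xi_0=\min(1,\pi/b)$. Take a union bound over all classes and pairs of classes, over a grid of mesh $\rho\xi_0/b$ in $[\xi_0,d]$ that includes $\xi_0$, and over a grid of mesh $\rho/(2b)$ on the unit circle. The total failure probability is at most $CdH^2e^{-d/8}\le Ce^{-cd}$.

Outside the failure event, pass from an arbitrary point to the nearest grid point. For every $w$ and $h$, and every $\xi\in[\xi_0,d]$, at least $d/2$ indices then satisfy

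$$\operatorname{dist}(\xi v_j(w,h),2\pi\mathbb Z)\ge\rho\min(1,\xi).$$

This extends to $0<\xi<\xi_0$, where the distance equals $\xi|v_j(w,h)|$. Since $1-\cos u\ge2\operatorname{dist}(u,2\pi\mathbb Z)^2/\pi^2$, (A2) holds with $\kappa=\rho^2/\pi^2$. In the same way, for every $w$, $h\ne h'$ and unit vector $(s,s')$, at least $d/2$ indices satisfy $|s\,v_j(w,h)-s'v_j(w,h')|\ge\rho$. This gives (A3) with the same $\kappa$. ∎
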